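\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}

\title{Halting Rules That Admit Optimal Index Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider halting bandits that reveal a type when they halt, in a game that ends according to a monotone rule on the number of haltings of each type. We determine exactly which of these rules are solved by index policies. For quota rules satisfying one inequality, a policy with one index per quota is optimal for general adapted payouts. For every other rule, no scheme based on finitely many pairwise comparisons of bandits is always optimal. The positive half contains the collective payout theorem of Cowan, Katehakis and Ross, removes its positive hazard assumption, and extends to bandits that may never halt.
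\end{abstract}

\section{Introduction}

In the halting bandit model of Cowan, Katehakis and Ross \cite{CKR}, a controller advances one of $N$ independent projects per round until some project halts, and is then paid according to the states of all of them. The main result there (Theorem 4 and Corollary 1) is that an index policy is optimal. It assumes that every bandit eventually halts and that every activation carries a positive risk of halting.

A project can halt in several ways, however, and one halting need not end the game. A program may stop after three successes or five failures, whichever comes first. We therefore let each bandit reveal a \emph{type} when it halts, and let the end of the game be any monotone function of the type counts. Among these rules are the \emph{quota rules}: there are disjoint sets of types $J_1,\dots,J_g$, and the game ends once, for some $a$, $k_a$ bandits have halted with types in $J_a$, or once all have halted. We call the quotas \emph{compatible} if
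\begin{equation}\label{eq:comp}
\sum_{a=1}^g (N-k_a)<N .
\end{equation}
The model of \cite{CKR} has a single type and $g=k_1=1$.

Our central result is that the index theorem extends to compatible quota rules and to no other rule of this kind. Under \eqref{eq:comp}, each bandit receives one index per quota, some bandit always ranks high enough in all $g$ indices at once, and activating it is optimal (Theorem \ref{thm:main}). The payouts may be non-Markovian, may have either sign, and may depend on which quota is met. For any other rule, no finite number of indices suffices, even for bandits that halt in one step (Theorem \ref{thm:class}). We also treat bandits that may never halt, a case proposed for further research in \cite[Section 3]{CKR}. For convergent payouts we find the value, and we decide, apart from ties, whether it is attained (Theorem \ref{thm:never}).

For related work, we begin with a single type. The ratio index of Gittins \cite{G} was adapted to termination by Dumitriu, Tetali and Winkler \cite{DTW} and Sonin \cite{So}. For Markov chains, it is known to solve the game that ends at the $k$th halting \cite[Theorem 4.2]{ST} and, with nonnegative costs, the game that ends on completing a matroid base \cite[Corollary 3.1]{GJSS}. Our analysis of one bandit uses the prevailing charge idea of Weber \cite{W}, in a martingale form that follows El Karoui and Karatzas \cite{EK}.

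With two types, the closest work is on testing $k$-out-of-$n$ systems, where each component is resolved in one step \cite{BD,SB,BU}. The idea of intersecting two rankings, so that one policy is best for both possible answers, comes from that literature. Jacka, Warren and Windridge \cite{JWW} solve the majority problem for three identical diffusions, in the stronger sense of stochastic order. In the converse direction, Olszewski and Weber \cite{OW} and Choi \cite{Ch} study when a single index solves a search problem. Our converse concerns the halting rule and allows any finite number of indices. It uses a Ramsey argument of Chandra, Furst and Lipton \cite{CFL}.

The paper is arranged as follows. Section 2 sets up the model. Section 3 proves a sample path result for policies that respect several rankings. Section 4 converts collective payouts into solo payouts and derives the optimal policy. Section 5 shows that the remaining halting rules admit no such policy. Two technical proofs are deferred to Section 6.

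\section{Problem Formulation}

\subsection{Probability Framework}

Bandit $i\in\{1,\dots,N\}$ is a probability space with a filtration $\{\F^i(t)\}_{t\ge0}$ and a stopping time $\sigma^i\in\{1,2,\dots,\infty\}$, its \emph{halting time}. If $\sigma^i<\infty$, the bandit has an $\F^i(\sigma^i)$-measurable \emph{type} $\theta^i\in\{1,\dots,m\}$. We work on the product space, so the bandits are independent. For a vector $\bt$ of local times, let $\G(\bt)=\bigotimes_i\F^i(t_i)$, and let $\G_0=\G(\mathbf 0)$.

A bandit is \emph{live} until its $\sigma^i$th activation. In each round a \emph{policy} $\pi$ activates one live bandit, whose local time increases by one while the others stay frozen. Policies are non-anticipatory: the event that $\pi$ reaches the local times $\bt$ and then activates $i$ belongs to $\G(\bt)$. We write $T^i$ for the local time of bandit $i$ when the game ends, suppressing its dependence on $\pi$.

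\subsection{Halting Rules and Payouts}

The \emph{count vector} $w\in\{0,1,\dots\}^m$ records how many bandits have halted with each type. Write $|w|$ for the sum of its entries and $e_\alpha$ for the unit vectors.

\begin{definition}[Counting Rules]
A \emph{counting rule} is an upward closed subset $\HH$ of $\{w:|w|\le N\}$ that excludes $0$ and contains every $w$ with $|w|=N$. The game ends when the count vector enters $\HH$. It is a \emph{quota rule} if
\[
\HH=\Big\{w:\ |w|=N,\ \text{ or }\ \sum_{\alpha\in J_a}w_\alpha\ge k_a\text{ for some }a\Big\}
\]
for disjoint nonempty sets of types $J_1,\dots,J_g$, where $g\ge 0$, and integers $1\le k_a\le N$.
\end{definition}

Until Section 5 we fix a compatible quota rule. The game ends with \emph{verdict} $a\ge1$ if quota $a$ is met, and with verdict $0$ if all bandits halt and no quota is met.

For $a\geq1$, let $A^i_a=\{\sigma^i<\infty,\ \theta^i\in J_a\}$, and on this event call $i$ an \emph{$a$-bandit}. Let $E_a$ be the event that there are at least $k_a$ $a$-bandits. Let $E_0$ be the event that every $\sigma^i$ is finite and none of $E_1,\dots,E_g$ occurs. By \eqref{eq:comp}, $k_a+k_b>N$ for distinct $a,b\geq1$, so these events are disjoint. They do not depend on the policy, and verdict $a$ can occur only on $E_a$.

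For each verdict $a\in\{0,\dots,g\}$, bandit $i$ has an adapted real \emph{payout process} $X^i_a(t)$, constant from time $\sigma^i$ on. We put $X^i_a(\infty)=\limsup_t X^i_a(t)$. Our only standing assumption is the first one of \cite{CKR}.

\medskip
\noindent\textbf{Assumption 1.} $\E\sup_t|X^i_a(t)|<\infty$ for all $i$ and $a$.
\medskip

The controller receives $\sum_iX^i_a(T^i)$ on verdict $a$, and nothing if the game never ends. The \emph{value} $V_\pi$ is the conditional expectation of this payout given $\G_0$. A policy is \emph{proper} if it ends the game a.e.\ on $E=E_0\cup\dots\cup E_g$, that is, whenever the game can be ended. Cycling through the live bandits is proper. If all $\sigma^i$ are finite a.e., every policy is proper.

\section{Several Rankings at Once: A Sample Path Result}

In this section, bandit $i$ carries arbitrary \emph{scores} $\rho^i_a(t)\in[-\infty,\infty]$ for $1\le a\le g$, with $\rho^i_a(t)=-\infty$ for $t\ge\sigma^i$. In a given round, let $h_a$ be the number of halted $a$-bandits and $r_a=k_a-h_a$ the unfilled part of quota $a$. A live bandit is \emph{$a$-eligible} if fewer than $r_a$ live bandits have a strictly larger current $a$-score.

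\begin{lemma}\label{lem:exists}
In every round of the game, some live bandit is $a$-eligible for all $a$.
\end{lemma}

\begin{proof}
Suppose $h$ bandits have halted. At most $(N-h-r_a)^+$ of the $N-h$ live bandits fail to be $a$-eligible. Let $q$ be the number of $a$ for which this bound is positive. If $q\le1$, the claim follows from $r_a\ge1$. If $q\ge2$, then, since $\sum_ah_a\le h$, the bounds add up to at most
\[
\sum_a(N-k_a)-qh+h<N-h. \qedhere
\]
\end{proof}

Put $Y^i_a=\min_{t<\sigma^i}\rho^i_a(t)$ on $A^i_a$, and $Y^i_a=0$ elsewhere. On $E_a$, let $y_a$ be the $k_a$th largest value of $Y^i_a$ among the $a$-bandits. If the game ends with verdict $a$, let $H$ be the set of the $k_a$ halted $a$-bandits.

\begin{theorem}[A Common Threshold]\label{thm:path}
Fix $a\ge1$ and a sample path in $E_a$, and suppose only $a$-eligible bandits are activated. Then every activation is made at an $a$-score of at least $y_a$. If the game ends, then
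\begin{equation}\label{eq:thr}
\rho^i_a(T^i)\le y_a\le\min_{t<T^i}\rho^i_a(t)\qquad\text{for every }i,
\end{equation}
where an empty minimum is $+\infty$, and $H$ consists of $k_a$ $a$-bandits with the largest values of $Y^i_a$.
\end{theorem}

\begin{proof}
Choose $k_a$ $a$-bandits with $Y^i_a\ge y_a$. In any round at least $r_a$ of them are live, and their current scores are at least $y_a$. A bandit with a score below $y_a$ is therefore not eligible. This proves the first claim and the right inequality in \eqref{eq:thr}.

Suppose the game ends. By the first claim, all members of $H$ have $Y^i_a\ge y_a$. Fewer than $k_a$ $a$-bandits have $Y^i_a>y_a$, so some member of $H$ was activated at score exactly $y_a$, say in round $s$. Consider the quantity
\[
c=h_a+\#\{\text{live bandits with current $a$-score}>y_a\}.
\]
An activation at a score above $y_a$ cannot increase $c$. An activation at a score at most $y_a$ increases $c$ by at most one, and eligibility permits it only when $c<k_a$. Hence $c\le k_a$ at all times after round $s$. At the end $h_a=k_a$, so no live bandit has a score above $y_a$. This is the left inequality in \eqref{eq:thr}. It also shows that every $a$-bandit outside $H$ has $Y^i_a\le y_a$.
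\end{proof}

\section{Maximizing Collective Payouts under Quotas}

\subsection{Verdict Indices}

From now on the scores are the following indices. Write $I^i_a(t)$ for the indicator of $A^i_a\cap\{\sigma^i\le t\}$.

\begin{definition}[The Verdict Index]
For $t<\sigma^i$ and $1\le a\le g$,
\begin{equation}\label{eq:index}
\rho^i_a(t)=\esssup_{\tau>t}\ \frac{\E[X^i_a(\tau)-X^i_a(t)\mid\F^i(t)]}{\E[I^i_a(\tau)\mid\F^i(t)]},
\end{equation}
where $\tau$ ranges over the finite stopping times of bandit $i$. We read $x/0$ as $+\infty$ if $x>0$ and as $-\infty$ if $x\le0$. An \emph{index policy} always activates a bandit that is $a$-eligible for every $a$.
\end{definition}

This is the ratio used in \cite{CKR}, except that the denominator counts only haltings that contribute to quota $a$. Index policies exist by Lemma \ref{lem:exists}: take the eligible bandit with the smallest number. Finally, let
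\[
\zeta^i_a=\inf\{t:\rho^i_a(t)=-\infty\}\le\sigma^i .
\]

\subsection{Equivalent Solo Payouts}

The next proposition splits a payout process into a martingale, a solo payout $Y$ received on halting with a suitable type, and a nonnegative slack. We fix $i$ and $a\ge1$ and drop them from the notation.

\begin{proposition}\label{prop:dec}
The variable $Y$ is integrable. There are an integrable variable $\Xi$ on the space of bandit $i$ and an adapted process $\Delta\ge0$ such that, with $M(t)=\E[\Xi\mid\F(t)]$,
\begin{equation}\label{eq:dec}
X(t)=M(t)+Y\,I(t)-\Delta(t),
\end{equation}
and the following hold a.e.
\begin{enumerate}
\item[(a)] $\Delta(t)=0$ whenever $t\le\sigma$ and $\rho(t)\le y\le\min_{u<t}\rho(u)$ for some real $y$.
\item[(b)] $A\in\F(\zeta)$ up to a null set, and $\E[\Xi\mid\F(\zeta)]=X(\zeta)-Y$.
\item[(c)] $\Delta(t)\to0$ on the event that $\zeta=\infty$ and $X(t)$ converges.
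\item[(d)] For each real $\lambda$, $\rho(t)\le\lambda$ on the event that $\Delta(t)=0$ and $\P(A,\,Y>\lambda\mid\F(t))=0$.
\end{enumerate}
\end{proposition}

The proof is in Section 6.

\subsection{The Optimal Policy}

On $E_a$, let $\Phi_a$ be the sum of the $k_a$ largest values of $Y^i_a$ among the $a$-bandits. Define
\begin{equation}\label{eq:value}
V^*=\E\Big[\one_{E_0}\sum_iX^i_0(\sigma^i)+\sum_{a=1}^g\one_{E_a}\Big(\Phi_a+\sum_i\big(X^i_a(\zeta^i_a)-Y^i_a\big)\Big)\ \Big|\ \G_0\Big].
\end{equation}

\begin{theorem}[The Optimal Policy for Compatible Quotas]\label{thm:main}
Under \eqref{eq:comp} and Assumption 1, every proper policy satisfies $V_\pi\le V^*$ a.e., and every proper index policy satisfies $V_\pi=V^*$ a.e. In particular, if all halting times are finite a.e., every index policy is optimal among all policies.
\end{theorem}

\begin{proof}
For a proper policy $\pi$, define the \emph{loss}
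\[
L_\pi=\sum_{a=1}^g\one_{E_a}\Big(\Phi_a-\sum_{i\in H}Y^i_a+\sum_i\Delta^i_a(T^i)\Big)\ \ge\ 0 .
\]
We show that
\begin{equation}\label{eq:loss}
V_\pi=V^*-\E[L_\pi\mid\G_0],
\end{equation}
and that the loss of a proper index policy vanishes.

\emph{Step 1: the martingale terms do not depend on $\pi$.} Let $F_\bt$ be the event that the game ends with verdict $a$ at local times $\bt$. Then $F_\bt\in\G(\bt)$, and by properness these events partition $E_a$ up to a null set. By independence, $\E[\Xi^i_a\mid\G(\bt)]=M^i_a(t_i)$. Applying Jensen's inequality on each $F_\bt$ gives
\begin{equation}\label{eq:ui}
\E\big[\one_{E_a}(|M^i_a(T^i)|-K)^+\big]\le\E\big[(|\Xi^i_a|-K)^+\big]\qquad(K\ge0).
\end{equation}
We may therefore sum over $\bt$, and obtain
\[
\E[\one_{E_a}M^i_a(T^i)\mid\G_0]=\E[\one_{E_a}\Xi^i_a\mid\G_0]=\E[\one_{E_a}(X^i_a(\zeta^i_a)-Y^i_a)\mid\G_0].
\]
For the second equality, condition on $\F^i(\zeta^i_a)$ and on all the other bandits. This determines $E_a$, and Proposition \ref{prop:dec}(b) applies.

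\emph{Step 2: the loss identity.} On $E_a$ with $a\geq1$, Eq.\ \eqref{eq:dec} expresses the payout as
\[
\sum_iM^i_a(T^i)+\sum_{i\in H}Y^i_a-\sum_i\Delta^i_a(T^i).
\]
On $E_0$ the payout is $\sum_iX^i_0(\sigma^i)$. With Step 1, this gives \eqref{eq:loss}.

\emph{Step 3: index policies have no loss.} A proper index policy meets the hypothesis of Theorem \ref{thm:path} for every $a$ at once. Thus $\sum_{i\in H}Y^i_a=\Phi_a$ on $E_a$. The threshold $y_a$ is finite a.e., because the $Y^i_a$ are integrable. By \eqref{eq:thr} and Proposition \ref{prop:dec}(a), every $\Delta^i_a(T^i)$ is zero.
\end{proof}

\begin{remark}
With one type and $g=k_1=1$, an index policy activates a bandit of largest index. We recover the main result of \cite{CKR}, without its hazard assumption. The solo, non-halting cost, total profit and cumulative payouts of \cite[Section 5]{CKR} are collective payouts of modified processes. They extend to compatible quotas whenever the modified processes satisfy Assumption 1.
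\end{remark}

\begin{example}
Take $N=3$ and two types, success and failure, each with quota $2$. The payout is minus the total cost. Bandits 2 and 3 halt in one step at cost $3$, and succeed with probabilities $3/4$ and $1/4$. The first activation of bandit 1 costs $2$ and yields success, failure or no result with equal probabilities. In the last case a second activation, at cost $30$, decides by a fair coin.

The initial index pairs are $(-6,-6)$, $(-4,-12)$ and $(-12,-4)$. Bandit 1 leads neither ranking, but it alone is eligible for both. If it gives no result, its indices fall to $(-60,-60)$, and it is resumed only if the other two disagree. The expected cost is $12.75$, in agreement with \eqref{eq:value}.
\end{example}

\subsection{Bandits That May Never Halt}

If some $\sigma^i$ can be infinite, an index policy may stay with one bandit forever. The next result shows that $V^*$ is still the value, and describes when it is attained.

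\begin{theorem}[Value and Attainment]\label{thm:never}
Assume \eqref{eq:comp} and Assumption 1.
\begin{enumerate}
\item[(i)] If every $X^i_a(t)$ converges a.e., there are proper policies $\pi_n$ with $V_{\pi_n}\to V^*$ in $L^1$.
\item[(ii)] Suppose that, a.e.\ on each $E_a$ with $a\ge1$, every bandit has $\rho^i_a(t)<y_a$ for some finite $t$. Then every index policy is proper and attains $V^*$.
\item[(iii)] If some proper policy attains $V^*$, the condition in (ii) holds with $\le$ in place of $<$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\pi_n$ set aside any bandit that survives $n$ activations, treating it as halted with a type outside every $J_a$. It applies the index rule to the other bandits, with their indices unchanged. If only set-aside bandits remain, it cycles through them. This policy is proper.

Fix a path in $E_a$ with $a\geq1$, and let $n$ exceed all the finite values among the $\sigma^i$ and $\zeta^i_a$. No $a$-bandit is then set aside, and Theorem \ref{thm:path} applies to the modified game with the same $y_a$. Hence $\sum_{i\in H}Y^i_a=\Phi_a$, and only set-aside bandits can have slack. Such a bandit has $\rho^i_a(t)\ge y_a>-\infty$ for all $t<n$, so $\zeta^i_a=\infty$. Therefore
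\[
L_{\pi_n}\le\sum_i\one\{\zeta^i_a=\infty\}\,\Delta^i_a(n)\longrightarrow0
\]
by Proposition \ref{prop:dec}(c). The losses are uniformly integrable by \eqref{eq:dec}, \eqref{eq:ui} and Assumption 1. Now apply \eqref{eq:loss}.

(ii) By Theorem \ref{thm:path}, on $E_a$ no bandit is activated once its index is below $y_a$. So the game ends. On $E_0$ it ends under any policy.

(iii) Such a policy has $L_\pi=0$ a.e. Fix $a$, $i$, $\bt$ and a rational $\lambda$. Let $F\in\G(\bt)$ be the event that the game ends at $\bt$ with verdict $a$, that $i$ is still live, and that $\min_{j\in H}Y^j_a\le\lambda$. Since $H$ carries the largest values, $F\cap A^i_a\cap\{Y^i_a>\lambda\}$ is null. By independence, $\P(A^i_a,\,Y^i_a>\lambda\mid\F^i(t_i))=0$ on $F$. Also $\Delta^i_a(t_i)=0$ on $F$, so Proposition \ref{prop:dec}(d) gives $\rho^i_a(t_i)\le\lambda$ there. As $\min_{j\in H}Y^j_a=y_a$ and $\lambda$ was arbitrary, $\rho^i_a(T^i)\le y_a$ for live bandits. Halted bandits have index $-\infty$.
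\end{proof}

\begin{remark}
Suppose the payout at every possible ending is at least $\delta\ge0$. Following any policy $\pi$ for $n$ rounds and then cycling is proper. Letting $n\to\infty$, Fatou's lemma gives
\[
V_\pi+\delta\,\P(E\text{ occurs and $\pi$ never ends the game}\mid\G_0)\le V^*.
\]
So $V^*$ then bounds all policies, and for $\delta>0$ only proper ones can attain it.

In the example of \cite[Section 3]{CKR}, one bandit pays $100$ on halting but halts only with probability $1/2$, and another halts at once and pays $50$. With positive hazards the indices are constantly $100$ and $50$. Eq.\ \eqref{eq:value} gives $V^*=75$, and (iii) explains why no policy attains it.
\end{remark}

\section{Additional Halting Rules}

We now allow any counting rule. In this section all halting times are finite a.e., and the payout is $\sum_iX^i(T^i)$ for a single process $X^i$ per bandit.

\subsection{Comparison Schemes}

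To exclude every possible choice of indices, we work with a much larger class of policies.

\begin{definition}[Comparison Schemes]
Fix $N$, $m$ and the halting rule. In each round, a \emph{comparison scheme} assigns to every pair of bandits a \emph{mark} from a fixed finite set. The mark may depend in any way on the numbers, specifications and histories of those two bandits, but on nothing else. The bandit to activate is a function of the present and past marks, and of the record of activations, haltings and revealed types.
\end{definition}

Ranking the bandits by $d$ indices uses $3^d$ marks. In particular, the index policy that takes the eligible bandit with the smallest number is a comparison scheme.

A \emph{test} is a bandit with $\sigma=1$, $X(0)=0$ and $X(1)=-c$. It is specified by a constant cost $c\ge0$ and a type distribution. A policy for $N$ tests is a decision tree. The next lemma, whose proof follows \cite{CFL}, says that a comparison scheme cannot weigh two tests jointly against a third.

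\begin{lemma}\label{lem:corner}
For every comparison scheme there is an integer $n$ with the following property. Let $\mathcal I(x,y,z)$ be collections of $N$ tests, indexed by $x,y\in\{1,\dots,n\}$ and $z\in\{\frac12,\frac32,\dots,2n-\frac12\}$. Suppose one test depends only on $x$, a second only on $y$, a third only on $z$, and the rest are fixed. Then there are $x,y$ and $z<x+y<z'$ such that the scheme produces the same decision tree for $\mathcal I(x,y,z)$ and $\mathcal I(x,y,z')$.
\end{lemma}

\begin{proof}
A test has at most $m+1$ histories. So each pair of tests has a finite table of marks, and these tables determine the decision tree. Color $(x,y)$ by the list of all tables of $\mathcal I(x,y,x+y-\frac12)$. The number of colors is bounded in terms of the scheme alone.

Gallai's theorem \cite{GRS} implies that, for a given number of colors and large $n$, every coloring of $\{1,\dots,n\}^2$ has points $(x,y)$, $(x+h,y)$, $(x,y+h)$ of one color, with $h\ge1$. Put $z=x+y-\frac12$ and $z'=z+h$. Every pair of tests in $\mathcal I(x,y,z')$ also occurs, in the same positions, in one of
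\[
\mathcal I(x,y,z),\qquad\mathcal I(x+h,y,z'),\qquad\mathcal I(x,y+h,z').
\]
These three collections have identical tables. Hence $\mathcal I(x,y,z')$ has those tables too.
\end{proof}

\subsection{Counting Rules}

\begin{theorem}[Classification of Counting Rules]\label{thm:class}
For any $N$, any number of types and any counting rule $\HH$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\HH$ is a compatible quota rule.
\item[(ii)] Some comparison scheme is optimal for every collection of bandits satisfying Assumption 1.
\item[(iii)] Some comparison scheme is optimal for every collection of tests.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and take $n$ from Lemma \ref{lem:corner}.

\emph{Step 1: two forbidden patterns.} We claim that there is no count vector $v$ with $|v|\le N-3$ for which some types $\alpha,\beta,\gamma$, not necessarily distinct, satisfy either of
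\begin{align}
v+e_\alpha+e_\beta,\ \ v+e_\gamma&\in\HH, & v+e_\alpha,\ \ v+e_\beta&\notin\HH;\tag{F1}\\
v+e_\alpha+e_\beta,\ \ v+e_\beta+e_\gamma&\in\HH, & v+e_\alpha+e_\gamma,\ \ v+e_\beta&\notin\HH.\tag{F2}
\end{align}
Suppose there is one. Take $|v|$ tests of zero cost whose types are deterministic with count vector $v$, and three further tests, numbered $1,2,3$, described below. Give any remaining tests deterministic types and cost $10n$. Only test 3 can be random, with two equally likely outcomes. A policy therefore uses test 3 surely or never, and uses any other test with probability $0$, $\frac12$ or $1$. The free tests together with tests 1 and 2 will end the game at cost at most $3n$, so an optimal policy never uses an expensive test.

For (F1), let tests $1,2,3$ have types $\alpha,\beta,\gamma$ and costs $x,y,z$. The least cost is $x+y$ without test 3, and $z$ with it.

For (F2), let tests 1 and 2 have types $\alpha,\beta$ and costs $x$ and $n+y$. Let test 3 cost $(n+z)/2$ and have type $\beta$ or $\gamma$ with equal probabilities. Without test 3, both tests 1 and 2 are needed, at cost $n+x+y$. If test 3 shows $\gamma$, test 2 is necessary and sufficient. If it shows $\beta$, one of tests 1 and 2 is necessary, and the cheaper test 1 is sufficient. The least expected cost with test 3 is thus $n+(x+y+z)/2$.

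In both cases an optimal policy uses test 3 exactly when $z<x+y$. This contradicts Lemma \ref{lem:corner}.

\emph{Step 2: $\HH$ is a quota rule.} Let $w$ be a minimal element of $\HH$ with $|w|<N$. Let $J(w)$ be the set of types $\gamma$ such that $w-e_\alpha+e_\gamma\in\HH$ for some $\alpha$ in the support of $w$. It contains that support.

Fix $\gamma\in J(w)$, with such an $\alpha$, and let $\beta$ be any type in the support of $w$. Then $w'=w-e_\beta+e_\gamma$ lies in $\HH$. Otherwise $\beta\ne\alpha$, and $v=w-e_\alpha-e_\beta$ gives (F2).

Moreover, $w'$ is minimal. Indeed $w'-e_\gamma\notin\HH$ by the minimality of $w$. If $w'-e_{\beta'}\in\HH$ for some $\beta'$ in the support of $w-e_\beta$, then $v=w-e_\beta-e_{\beta'}$ gives (F1).

We have shown that any one type in the support may serve as $\alpha$ in the definition of $J$. Applying this to both $w$ and $w'$,
\[
J(w')=\{\eta:w'-e_\gamma+e_\eta\in\HH\}=\{\eta:w-e_\beta+e_\eta\in\HH\}=J(w).
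\]
By repeated exchanges, every vector of size $|w|$ supported on $J(w)$ is minimal in $\HH$ and has the same set $J(w)$.

Suppose two such sets $J(w)$ and $J(\tilde w)$ share a type $\alpha$. Then $|w|e_\alpha$ and $|\tilde w|e_\alpha$ are both minimal, so $|w|=|\tilde w|$ and $J(w)=J(\tilde w)$. Hence the distinct sets $J_1,\dots,J_g$ are disjoint, and $\HH$ is a quota rule with all $k_a<N$.

\emph{Step 3: any two quotas are compatible.} Suppose $k_a+k_b\le N$ with $a\ne b$, and pick $\alpha\in J_a$ and $\gamma\in J_b$. If $k_a=k_b=1$, then $\gamma\in J(e_\alpha)=J_a$, which is impossible. So we may assume $k_a\ge2$. Then $v=(k_a-2)e_\alpha+(k_b-1)e_\gamma$ gives (F1) with $\beta=\alpha$. Writing $d_a=N-k_a$, we conclude that $1\le d_a<N$ and $d_a+d_b<N$.

\emph{Step 4: all the quotas are compatible.} Suppose $\sum_ad_a\ge N$. Order the quotas so that $d_1\ge d_2\ge\cdots$, and let $q$ be least with $d_1+\dots+d_q\ge N$. By Step 3, $q\ge3$.

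Choose disjoint sets of tests $G_1,\dots,G_{q-1}$ with $|G_a|=d_a$. Let $G_q$ consist of the remaining tests, filled up to size $d_q$ from $G_{q-1}$. This uses at most $d_q-1<d_{q-1}$ elements of $G_{q-1}$. Thus every test lies in one or two of the sets, and each $G_a$ contains a test $i_a$ that lies in no other.

Pick $\alpha_a\in J_a$. Give test $i$ a type distribution with support $\{\alpha_a:a\le q,\ i\notin G_a\}$, which is nonempty. Only the first $q$ quotas can be met. The event $E_a$ that quota $a$ can be met is the event that all $k_a$ tests outside $G_a$ have type $\alpha_a$. These events have positive probability, and are disjoint by Step 3.

Every policy activates all tests outside $G_a$ on $E_a$, and all $N$ tests if no $E_a$ occurs. Up to a term independent of the policy, its expected cost is therefore
\[
\sum_{a\le q}\E\big[\one_{E_a}\cdot(\text{total cost of the activated tests in }G_a)\big].
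\]
If the policy starts with $i\in G_a$, this sum is at least $c_i\P(E_a)$.

For $i=i_a$ the bound is attained. Once $i_a$ shows $\alpha_b$, only $E_a$ and $E_b$ remain possible among $E_1,\dots,E_q$. Next activate a test outside $G_a\cup G_b$, which exists by Step 3. Its type rules out at least one of the two events. If one of them remains possible, say $E_{a'}$, continue with the tests outside $G_{a'}$ before any others.

Now let $c_{i_1}=\varepsilon2^x$ and $c_{i_2}=\varepsilon2^z$, and let all other costs be $1$. Fix all type distributions except that of $i_3$. Since $i_3\notin G_1\cup G_2$, its distribution can be chosen so that $\P(E_1)/\P(E_2)=2^y$. There are finitely many triples $(x,y,z)$, so for small $\varepsilon$ every optimal policy starts with $i_1$ or $i_2$. It starts with $i_1$ exactly when $x+y<z$. This contradicts Lemma \ref{lem:corner} and proves \eqref{eq:comp}.
\end{proof}

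For example, waiting for a strict majority or for all bandits to halt is solved by two indices when there are two types. With three types and $N=3$, no finite number of indices solves it.

For compatible quotas, the number of indices in Theorem \ref{thm:main} is also best possible. Call a comparison scheme a \emph{$d$-index scheme} if its marks compare the values of $d$ real functions of a single bandit's specification and history, the same functions being used for all bandits.

\begin{proposition}\label{prop:number}
For a compatible quota rule with $g$ quotas, all smaller than $N$, no $d$-index scheme with $d<g$ is optimal for every collection of tests.
\end{proposition}

The proof is in Section 6.

\subsection{Rules That Ignore Types}

The same tools classify the rules that depend on which bandits have halted, and not on their types. Let $\HH$ now be a nonempty, upward closed family of nonempty sets of bandits. The game ends when the set $H$ of halted bandits enters $\HH$. For Markov chains, the sufficiency below is due to \cite{GJSS}.

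\begin{theorem}[Classification of Type-Free Rules]
Some comparison scheme is optimal for all non-increasing payout processes satisfying Assumption 1 if and only if the minimal members of $\HH$ are the bases of a matroid.
\end{theorem}

\begin{proof}
\emph{Necessity.} The construction used for (F1) shows that there are no set $S$ and distinct $j,j',l\notin S$ with
\[
S+j+j',\ \ S+l\in\HH,\qquad S+j,\ \ S+j'\notin\HH .
\]
Let $B,B'$ be minimal in $\HH$ and $e\in B\setminus B'$. Take a minimal $F\subseteq B'\setminus B$ with $(B-e)\cup F\in\HH$; it is nonempty. If $F$ had two elements $j,j'$, then $S=(B-e)\cup F-j-j'$ and $l=e$ would give the pattern above. So $F=\{f\}$. If $B-e+f$ were not minimal, some $e'\in B-e$ could be removed from it. Then $S=B-e-e'$ and $(j,j',l)=(e,e',f)$ would give the pattern. Hence the base exchange axiom holds.

\emph{Sufficiency.} Define indices by \eqref{eq:index}, with $A^i$ the sure event. Then $Y^i\le0$. As in Steps 1 and 2 of Theorem \ref{thm:main},
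\[
V_\pi=\E\Big[\sum_i\Xi^i+\sum_{i\in H}Y^i-\sum_i\Delta^i(T^i)\ \Big|\ \G_0\Big].
\]
The final set $H$ contains a base, so $\sum_{i\in H}Y^i$ is at most the largest $Y$-weight of a base. It suffices to attain this weight with no slack.

Give bandit $i$ at local time $t$ the weight $\min\{\rho^i(u):u\le t,\ u<\sigma^i\}$, which lies in $[Y^i,0]$. Order the bandits by decreasing weight, breaking ties by number. Let $B$ be the greedy base, consisting of the bandits not spanned by their predecessors. Activate the first live member of $B$. This is a comparison scheme.

Weights never increase, so a member of $B$ stays in $B$ until its own weight drops. Halting leaves the weight unchanged. Thus $H\subseteq B$ throughout, and $H=B$ at the end. The final weights dominate the $Y^i$ and equal them on $H$, so $H$ is a base of largest $Y$-weight. A bandit outside $H$ either was never activated or lost weight at its last activation. Proposition \ref{prop:dec}(a) now shows that all slacks vanish.
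\end{proof}

We have not classified the rules that depend on both the identities and the types of the halted bandits.

\section{Proofs of Auxiliary Propositions}

We use the following facts on optimal stopping \cite[Chapter VI]{Ne}. Let $Z$ be adapted, with $\E\sup_t|Z(t)|<\infty$. Its \emph{Snell envelope} $S(t)=\esssup_{\tau\ge t}\E[Z(\tau)\mid\F(t)]$, taken over finite stopping times, is the smallest supermartingale dominating $Z$. It satisfies
\[
S(t)=\max\{Z(t),C(t)\},\qquad C(t):=\E[S(t+1)\mid\F(t)]=\esssup_{\tau>t}\E[Z(\tau)\mid\F(t)].
\]
Also $\lim_tS(t)=\limsup_tZ(t)$ a.e. This follows from L\'evy's convergence theorem and the bounds $Z(t)\le S(t)\le\E[\sup_{u\ge n}Z(u)\mid\F(t)]$ for $t\ge n$.

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Let $D=\sup_t|X(t)|$.

\emph{Step 1: a fixed charge.} For rational $\lambda$, let $Z^\lambda=X-\lambda I$, with $S^\lambda$ and $C^\lambda$ as above. Off one null set, both are non-increasing and $1$-Lipschitz in $\lambda$. Extend them to real $\lambda$ by continuity. Approximation by simple functions gives
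\begin{equation}\label{eq:random}
\E[S^\Lambda(t+1)\mid\F(t)]=C^\Lambda(t)\quad\text{for bounded $\F(t)$-measurable }\Lambda.
\end{equation}
With our convention for $x/0$, a ratio in \eqref{eq:index} is at most $\lambda$ exactly when its numerator is at most $\lambda$ times its denominator. This gives the equivalence below for rational $\lambda$ on $\{t<\sigma\}$, and it is trivial on $\{t\ge\sigma\}$. By monotonicity and continuity, a.e.\ and for all real $\lambda$,
\begin{equation}\label{eq:contact}
S^\lambda(t)=Z^\lambda(t)\iff\lambda\ge\rho(t),\qquad\qquad S^\lambda(t)=C^\lambda(t)\ \text{ if }\lambda\le\rho(t).
\end{equation}

\emph{Step 2: a bounded, decreasing charge.} Fix real numbers $l\le0\le h$, and write $[x]=\max\{l,\min\{h,x\}\}$. Put
\[
\Lambda(t)=\Big[\min_{u<t\wedge\sigma}\rho(u)\Big],\qquad Q(t)=S^{\Lambda(t)}(t).
\]
Then $\Lambda(0)=h$, and $\Lambda(t+1)$ is $\F(t)$-measurable. If $\Lambda(t+1)<\Lambda(t)$, then $t<\sigma$ and $\rho(t)\le\Lambda(t+1)$. In that case $S^{\Lambda(t)}(t)$ and $S^{\Lambda(t+1)}(t)$ both equal $X(t)$, by \eqref{eq:contact}. So in all cases, by \eqref{eq:random},
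\begin{equation}\label{eq:super}
Q(t)=S^{\Lambda(t+1)}(t)\ge C^{\Lambda(t+1)}(t)=\E[Q(t+1)\mid\F(t)].
\end{equation}
Equality holds on $\{\rho(t)\ge l\}$, where $\Lambda(t+1)\le\rho(t)$.

The supermartingale $Q$ dominates $Z^{\Lambda(t)}(t)=X(t)-[Y]I(t)$, and is in fact the Snell envelope of this process. Indeed, for rational $\lambda$, on $\{\Lambda(t)\le\lambda\}$ we have $X(u)-[Y]I(u)\ge Z^\lambda(u)$ for all $u\ge t$. The envelope at time $t$ is therefore at least $S^\lambda(t)$ on that event. Now let $\lambda\downarrow\Lambda(t)$.

\emph{Step 3: integrability.} With $(l,h)=(-n,0)$,
\[
\E\big[X(t)+(Y^-\wedge n)I(t)\big]\le\E Q(t)\le\E Q(0)=\E S^0(0)\le\E D .
\]
Monotone convergence gives $\E Y^-\le2\E D$.

With $(l,h)=(0,n)$, we have $Q(u)\le\E[D\mid\F(u)]-(Y^+\wedge n)I(u)$ for all $u$. By \eqref{eq:super}, $Q$ stopped at $\eta=\inf\{u:\rho(u)<0\}$ is a martingale, and $Q(0)\ge X(0)$. Hence
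\[
\E\big[(Y^+\wedge n)\,I(\eta\wedge t)\big]\le2\E D .
\]
On $\{Y>0\}$ we have $\eta=\sigma<\infty$, so $\E Y^+\le2\E D$.

\emph{Step 4: removing the bounds.} Let $S$ be the Snell envelope of $R=X-YI$. Let $Q_n$ be the process of Step 2 for $(l,h)=(-n,n)$. Since both are Snell envelopes,
\[
|Q_n(t)-S(t)|\le\E[(|Y|-n)^+\mid\F(t)]\longrightarrow0\quad\text{a.e.\ and in }L^1 .
\]
The equality case of \eqref{eq:super} then gives $S(t)=\E[S(t+1)\mid\F(t)]$ on $\{\rho(t)>-\infty\}$.

Write the Doob decomposition as $S=M-K$, with $K$ predictable, non-decreasing and $K(0)=0$. We have just shown that $K(t)=0$ for $t\le\zeta$. The process $S$ is uniformly integrable and $\E K(\infty)\le2\E\sup_t|R(t)|$. So $M$ is a uniformly integrable martingale. Let $\Xi$ be its limit, and put $\Delta=M-R$. Then \eqref{eq:dec} holds, and $\Delta\ge S-R\ge0$.

\emph{Step 5: the four properties.} Under the hypothesis of (a) we have $t\le\zeta$, so $M(t)=S(t)$. For $n\ge|y|$, the charge used in $Q_n$ satisfies $\Lambda(t)\ge y\ge\rho(t)$. By \eqref{eq:contact}, $Q_n(t)=X(t)-[Y]I(t)$. In the limit $S(t)=R(t)$, which proves (a).

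Since $Y$ is finite, $\zeta=\sigma$ on $A$. Hence $A=A\cap\{\sigma\le\zeta\}\in\F(\zeta)$ up to a null set. On $\{\zeta<\infty\}$, (a) applies at $t=\zeta$ and gives $M(\zeta)=X(\zeta)-Y$. On $\{\zeta=\infty\}$ we have $Y=0$, $R=X$ and $M=S$, so $\Xi=\limsup_tX(t)$. Together with optional sampling, this proves (b) and (c).

For (d) we may assume $t<\sigma$. The event in question belongs to $\F(t)$, and on it $R(u)\ge Z^\lambda(u)$ a.e.\ for all $u$. Thus $X(t)=M(t)\ge S(t)\ge S^\lambda(t)$ there, and \eqref{eq:contact} gives $\rho(t)\le\lambda$.
\end{proof}

The next argument adapts ideas from the lexicographic Ramsey theorem of Fishburn and Graham \cite{FG} and from Wilson's form of Arrow's theorem \cite{Wi}.

\begin{proof}[Proof of Proposition \ref{prop:number}]
Pick $\alpha_a\in J_a$ for each $a$. To $x\in\{1,\dots,n\}^g$ associate the test with cost $c=(\sum_a1/x_a)^{-1}$ that has type $\alpha_a$ with probability $c/x_a$. Its verdict indices are $\rho_a=-x_a$. Let $f_1,\dots,f_d$ be the initial indices used by the scheme, viewed as functions of $x$.

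Color each product of $g$ two-element sets by the results of comparing every $f_j$ at its corners. By the product Ramsey theorem \cite{GRS}, for large $n$ there is a subgrid with $\max\{N,3\}$ values in each coordinate in which all these products have the same color. For points $x,x'$ of the subgrid that differ in every coordinate, we then have
\[
\sgn\big(f_j(x')-f_j(x)\big)=\epsilon_j\big(\sgn(x'-x)\big)
\]
for an odd function $\epsilon_j:\{\pm1\}^g\to\{-1,0,1\}$.

Let $s,s',u$ be sign vectors with $u_a\in\{s_a,s'_a\}$ for all $a$. There are points $x,x',x''$ of the subgrid for which $x'-x$, $x''-x'$ and $x''-x$ have signs $s$, $s'$ and $u$. So if $\epsilon_j(s)=\epsilon_j(s')$, then $\epsilon_j(u)$ takes the same value. If $\epsilon_j$ has a zero $s$, taking $s'=-s$ shows that it vanishes identically. Otherwise $\{\epsilon_j=1\}$ is a product set containing half of the cube, so $\epsilon_j$ depends on one coordinate only.

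As $d<g$, some coordinate $a$ affects none of the $\epsilon_j$. Take $N$ tests from the subgrid that differ pairwise in every coordinate. Permuting their $a$th coordinates does not change the first choice of the scheme. We may thus arrange that the test chosen first has the strictly smallest index $\rho_a$. With positive probability all tests have type $\alpha_a$. In that case $H$ contains the first test, and $\sum_{i\in H}Y^i_a<\Phi_a$ because $k_a<N$. By \eqref{eq:loss}, the scheme is not optimal.
\end{proof}

\end{document}
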